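\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CO}{\mathcal{C}_\Omega}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\rs}{\rho^{\ast}}
\newcommand{\ol}{o_\lambda(1)}
\newcommand{\vi}{\bm{i}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{\LARGE A Sum Rule for the Success Probability\\[1mm] of Window Decoding in Symmetric Channels}

\begin{center}
\parbox{13cm}{\footnotesize
\textbf{Abstract.}
We ask how reliable one code can be at all delays $w=1,\dots,T$ if a block is decoded from the $w$ following and the $\beta w$ preceding blocks only.
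For symmetric memoryless channels over a finite field, large block length, and $\ln T/\ln(1+\beta)\to\infty$, we determine the tradeoff including its constant:
the error exponents at the different delays share a fixed budget, the area under the Yudkin--Viterbi exponent (per nat of memory) between the code rate and capacity.
Here, the decoder recovers both the information and the code block. Below the cutoff rate, it may output a bounded list, and the sphere-packing exponent must be finite.
If only the information is required, we determine the budget for erasure channels with long packets.}
\end{center}

\section{Introduction}

The decoder \cite{DS} for (Partial) Unit Memory ((P)UM) codes \cite{Lee,Lauer} first tries a block on its own and then draws on more and more of its neighbors.
Puchinger, M\"uelich, and Bossert \cite{PMB} computed its success probability, including the dependence on the delay in streaming.
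As the delay grows, their failure probability settles at a positive floor.
This leads to the question of how much the best possible code can gain from each further neighbor.

Two cases are classical.
If a single window length is fixed in advance, one can use the exponents of block and convolutional codes \cite{SGB,Vit,For}.
If the decoder has the entire past, tree codes give a failure probability that is exponential in every delay \cite{Pin,For,Sah}, which is called anytime reliability \cite{SM}.
Less is known about decoders that start in the middle of the sequence and choose their own window.
There are stationary codes with zero error in the limit of an infinite window \cite{GOD,Kie}, and codes with local and global access modes \cite{CHPB,RC}.
The closest result is due to Cohen, Schulman, and Srivastava \cite{CSS}: tree codes that correct a constant fraction of worst-case errors from a cold start, at all scales up to $T$, have rate $O(1/\log T)$.
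They add up the mutual information of adjacent intervals over all scales, and the same idea underlies our converse.
To our knowledge, the exact tradeoff has not been determined for any noisy channel.

In this paper, we determine it for symmetric channels when the range of delays is large.
Let the blocks have length $n\to\infty$, and let the decoder with delay $w$ look back $\beta w$ blocks.
Let $\alpha^\ast$ be the supremum of all $\alpha$ for which one code of rate $R$ has failure probability at most $e^{-nw\alpha}$ for all $w=1,\dots,T$. We prove
\begin{equation}\label{eq:main}
\alpha^\ast\sim\frac{g(\beta)}{\ln T}\int_R^C\rs(x)\,dx,
\qquad g(\beta):=(1+\beta)\ln(1+\beta)-\beta\ln\beta,
\end{equation}
as $g(\beta)/\ln T\to0$.
Here, $C$ is the capacity and $\rs(x)$ solves $E_0(\rho)=\rho x$ for Gallager's function $E_0$.
As in \cite{PMB}, success means that the sent block is among the decoder's candidates.
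One candidate suffices from the cutoff rate on, and a number independent of $n$ suffices at all rates above the rate $R_\infty$ defined below.
More generally, reliability can be moved between the scales as long as its total stays the same (Theorem~\ref{thm:full}).
The converse holds for all codes and all discrete memoryless channels.

If only the information block has to be found, the integral in \eqref{eq:main} can be exceeded.
For erasure channels with long packets, its exact replacement is $\int_R^C (C/x)\rs(x)\,dx$ (Theorem~\ref{thm:info}).
We also show that, above $R_\infty$, no finite look-back gives anytime reliability, however fast it grows with the delay (Theorem~\ref{thm:anytime}).

\section{Code Sequences and Window Decoders}

Let $W$ be a discrete memoryless channel (DMC) without feedback, with input alphabet $\X$ and capacity $C$ in nats. Following \cite{Gal}, we define
\[
E_0(\rho):=\max_Q\,-\ln\sum_y\Big(\sum_xQ(x)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho},
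\qquad \Esp(s):=\sup_{\rho\ge0}\big(E_0(\rho)-\rho s\big).
\]
The cutoff rate is $R_0:=E_0(1)$, and $\Esp$ is finite above $R_\infty:=\lim_{\rho\to\infty}E_0(\rho)/\rho$.
We have $R_\infty=0$ if some output can be reached from every input.
\emph{Throughout, we assume $R_\infty<R<C$.}
Forney's inverse concatenation \cite{For} gives the non-increasing function
\[
\rs(x):=\inf_{0\le s<x}\frac{\Esp(s)}{x-s},
\]
which is finite for $x>R_\infty$ and zero for $x>C$.

We call $W$ \emph{symmetric} if $\X=\F_q$ and the uniform $Q$ attains the maximum for all $\rho$.
Examples are erasure channels and channels with additive noise.
In this case, $E_0$ is concave and analytic, so $E_0(\rho)=\inf_s(\Esp(s)+\rho s)$.
For $R_\infty<x<C$, it follows that $\rs(x)$ is the unique positive root of
\begin{equation}\label{eq:root}
E_0(\rho)=\rho x .
\end{equation}
It is continuous in $x$, and it is at most $1$ for $x\ge R_0$.

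The \emph{packet erasure channel} delivers each packet independently with probability $C\in(0,1)$.
The packet length is a design parameter and may grow with $n$.
For this channel, we measure rates and entropies in packets and use $E_0(\rho)=-\ln(1-C+Ce^{-\rho})$.
Then $R_\infty=0$, $\Esp(s)$ is the binary divergence $D(s\|C)$ for $0\le s\le C$, and \eqref{eq:root} holds again.

\subsection{Encoding}

The information blocks $\vi_1,\vi_2,\dots$ are independent and uniform on a set of size $M$.
A \emph{code} assigns to them a sequence $\vc_1,\vc_2,\dots\in\X^n$ and has rate $(\ln M)/n$.
It may be non-linear, time-varying, non-causal, and randomized.
The received blocks are $\vr_1,\vr_2,\dots$.
For a set $S$ of times, we write $\vc_S=(\vc_t)_{t\in S}$, and likewise for other sequences.

\subsection{Decoding}

A decoder with \emph{look-back} $a$ and \emph{delay} $w$ knows $t$ and $\vr_{t-a},\dots,\vr_{t+w}$.
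It outputs at most $\Lambda$ candidates and succeeds if a target $\vu_t$ is among them.
We consider \emph{full recovery}, $\vu_t=(\vi_t,\vc_t)$, and \emph{information recovery}, $\vu_t=\vi_t$.
In a (P)UM code, $\vc_t$ determines $\vi_t$, so full recovery means finding the sent codeword, as in \cite[Section~2.2]{PMB}.
If $P_t(a,w)$ denotes the failure probability of the best such decoder, we put
\[
P(a,w):=\limsup_{L\to\infty}\frac1L\sum_{t=a+1}^{L}P_t(a,w).
\]

For integers $\beta\ge1$ and $T\ge2$, let $\lambda:=g(\beta)/\ln T$.
A \emph{profile} is a continuous function $f:[0,1]\to(0,\infty)$.
We say that $f$ \emph{is met} at $(\beta,T)$ if there are a constant $\Lambda$ and a sequence of codes with $n\to\infty$ and rates tending to $R$ such that
\begin{equation}\label{eq:profile}
P(\beta w,w)\le\exp\Big(-nw\,\lambda\, f\big(\tfrac{\ln w}{\ln T}\big)\Big)
\qquad\text{for all } w=1,\dots,T .
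\end{equation}
We call $f$ \emph{attainable} if it is met at every $(\beta,T)$ with sufficiently small $\lambda$, and \emph{unattainable} if it is met at no $(\beta,T)$ with sufficiently small $\lambda$.

Terms $o(n)$ refer to fixed $\beta$ and $T$. Terms $\ol$ vanish for $\lambda\to0$, uniformly in $\beta$, $T$, and $w$.
Since $g(\beta)\ge\max\{1,\ln(1+\beta)\}$, both $\ln(\beta+2)/\ln T$ and $\ln(1/\lambda)/\ln T$ are $\ol$.

\section{A Sum Rule for the Success Probability}

In both directions of the proof, a code is described by a concave function $h(\ell)$, the normalized entropy of $\ell$ consecutive blocks.
What matters at delay $w$ is the information shared by the two sides of the window,
\[
\nu(w):=h(\beta w)+h(w)-h\big((\beta+1)w\big).
\]

\begin{lemma}\label{lem:kernel}
Let $h$ be concave and Lipschitz on $[0,\infty)$ with $h(0)=0$, and let $\mu$ be the measure $-h''$.
Let $K(s,w):=\max\{0,\min\{s,w,(\beta+1)w-s\}\}$. Then
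\[
\nu(w)=\int K(s,w)\,\mu(ds),\qquad
\int_0^\infty K(s,w)\frac{dw}{w^2}=g(\beta),\qquad
\int_0^\infty K(s,w)\frac{ds}{s}=w\,g(\beta).
\]
In particular, $\nu$ is non-decreasing.
\end{lemma}

\begin{proof}
The first identity follows from $h(\ell)=h'(\infty)\ell+\int\min\{\ell,s\}\,\mu(ds)$.
In the second, the ranges where $K$ equals $s$, $w$, and $(\beta+1)w-s$ contribute $1$, $\ln\beta$, and $(\beta+1)\ln(1+1/\beta)-1$.
In the third, they contribute $w$ times these numbers.
\end{proof}

\subsection{Bounds for Arbitrary Codes}\label{sec:converse}

We use the sphere-packing bound \cite[Theorem~2]{SGB}: on a DMC, a code of length $m$ with $M'$ equiprobable messages and list size $\Lambda$ fails with probability at least
$\exp(-m[\Esp(\frac1m\ln\frac{M'}{\Lambda}-o(1))+o(1)])$, where the $o(1)$ terms depend only on $m$ and $W$.
It also holds for randomized encoders, since these are mixtures of deterministic ones.

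\begin{lemma}\label{lem:sp}
Fix a DMC and $s\ge0$, $\delta>0$, $b>0$, $\Lambda$.
Let $U$, $\zeta$, and $X\in\X^m$ be finite random variables, where $U$ takes at most $e^{bm}$ values and $H(U|\zeta)\ge m(s+\delta)$.
If $X$ is sent over the channel, a list of size $\Lambda$ computed from $\zeta$ and the output misses $U$ with probability at least $\exp(-m\Esp(s)-o(m))$, uniformly in the joint distribution.
\end{lemma}

\begin{proof}
Let $\imath:=-\ln\Prob(U|\zeta)$. Its mean is at least $m(s+\delta)$, and $\Prob(\imath>bm+x)\le e^{-x}$.
Hence $m(s+\delta/2)\le\imath\le2bm$ holds with probability bounded away from $0$.
So there are a constant $c>0$ and a number $j\ge m(s+\delta/2)$ with $\Prob(j\le\imath<j+1)\ge2c/m$.
With probability at least $c/m$ over $\zeta$, the values of $U$ with $j\le\imath<j+1$ have conditional mass at least $c/m$.
There are then at least $e^jc/m$ such values, and their probabilities differ by a factor of at most $e$.
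We apply the sphere-packing bound to these messages.
\end{proof}

Consider a sequence of codes with $n\to\infty$ and rates tending to $R$.
Let $Z_t:=(\vu_t,\vr_t)$, let $\tau$ be uniform on $\{1,\dots,L\}$, and let $I:=\{\tau+1,\dots,\tau+\ell\}$. We define
\[
h(\ell):=\lim_n\lim_L\frac1n\Big[H(Z_I|\tau)-H(\vr_I|\vc_I,\tau)\Big],
\]
along subsequences on which the limits exist for all $\ell$.
The bracket equals $H(\vu_I|\tau)+I(\vc_I;\vr_I|\vu_I,\tau)$.
Hence $R\ell\le h(\ell)\le B\ell$, where $B:=R+\ln|\X|$, or $B:=R+1$ for packets.
A constant shift of $\tau$ does not change the limit in $L$.
Since entropy is submodular and $H(\vr_I|\vc_I,\tau)$ is additive over the blocks, $h$ is concave.
We interpolate it linearly and write $h'$ for the left derivative. By concavity, $R\le h'\le B$.

Now let $I^-,I,I^+$ be consecutive intervals of lengths $a,d,w$, starting at $\tau+1$. We put
\[
\zeta:=(\tau,Z_{I^-},Z_{I^+}),\qquad \Delta:=h(a+d+w)-h(a)-h(w).
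\]
From $H(Z_{I^-},Z_{I^+}|\tau)\le H(Z_{I^-}|\tau)+H(Z_{I^+}|\tau)$, we obtain for large $L$
\begin{align}
H(\vu_I|\zeta)+I(\vc_I;\vr_I|\vu_I,\zeta)=H(Z_I|\zeta)-H(\vr_I|\vc_I,\tau)&\ge n\Delta-o(n),\label{eq:one}\\
H(\vu_I|\zeta)\ge H(\vi_I|\tau)-I(Z_I;Z_{I^-},Z_{I^+}|\tau)&\ge n\big(\Delta+dR-h(d)\big)-o(n).\label{eq:two}
\end{align}
For every $t\in I$, the decoder with look-back $a$ and delay $w$ sees only $\zeta$ and $\vr_I$.
Together, these $d$ decoders produce a list of size $\Lambda^d$ for $\vu_I$.
We call this the \emph{joint decoder}. In the limit $L\to\infty$, it fails with probability at most $d\,P(a,w)$.

We treat three cases at once. Each has a weight function $\omega$ on $[R,B]$, with $\omega(x):=0$ for $x>C$. For $x\le C$, it is defined as follows.
\begin{itemize}
\item[(A)] Full recovery, any DMC: $\omega(x):=\rs(x)$.
\item[(B)] Information recovery, any DMC: $\omega(x):=\rs(R)$.
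\item[(C)] Information recovery, packet erasures: with $y=y(x):=1-(x-R)/C$,
\[
\omega(x):=\frac{\rs(R/y)}{y}=\inf_{0\le s<R/y}\frac{D(s\|C)}{R-sy}.
\]
\end{itemize}
In all cases, $\omega$ is bounded and non-increasing.

\begin{lemma}\label{lem:local}
Let $x\in[R,B]$ and $\omega'>\omega(x)$. There are $\kappa,\eta>0$, independent of $\beta$ and the codes, with the following property.
If $w,d$ are positive integers, $\sigma:=h'((\beta+1)w+d)$, and
\[
\sigma\ge x,\qquad h(d)\le d(\sigma+\eta),\qquad \kappa d>\nu(w),
\]
then $P(\beta w,w)\ge\exp(-n\omega'\kappa d-o(n))$.
\end{lemma}

\begin{proof}
Let $a=\beta w$ and $\nu=\nu(w)$. By concavity, $\Delta\ge d\sigma-\nu$.
Up to $o(n)$, the right-hand side of \eqref{eq:one} is thus at least $n(dx-\nu)$, and that of \eqref{eq:two} is at least $n(d(R-\eta)-\nu)$.

If $x>C$, we take $\kappa:=x-C$ and any $\eta$.
Subtracting $I(\vc_I;\vr_I|\zeta)\le ndC$ from \eqref{eq:one} gives $H(\vu_I|\zeta,\vr_I)\ge n(\kappa d-\nu)-o(n)$.
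By Fano's inequality, the failure probability of the joint decoder is bounded away from $0$.
From now on, let $x\le C$.

(A) We choose $s<x$ with $\Esp(s)\le\omega'(x-s)$, put $\kappa:=x-s$, and take any $\eta$.
The mutual information in \eqref{eq:one} is zero, so $H(\vu_I|\zeta)\ge nds+n(\kappa d-\nu)-o(n)$.
The claim follows from Lemma~\ref{lem:sp} with $m=nd$.

(B) We choose $s$ and $\eta$ such that $\kappa:=R-s-\eta>0$ and $\Esp(s)\le\omega'\kappa$.
Then \eqref{eq:two} gives the same bound on $H(\vu_I|\zeta)$ as in (A).

(C) We choose $s$ and $\eta$ such that $\kappa:=R-sy-\eta>0$ and $D(s\|C)\le\omega'\kappa$. Note that $s<C$.
Let $m=nd$, and let $F(j)$ be the entropy of $j$ of the $m$ packets of $\vc_I$ given $(\vu_I,\zeta)$, averaged over all $j$-subsets.
After linear interpolation, $F$ is non-decreasing and concave with $F(0)=0$ \cite{Han}.
For $j:=\lceil sm\rceil$, concavity and Jensen's inequality give
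\[
F(j)\ge\tfrac sC\,F(Cm)\ge\tfrac sC\,I(\vc_I;\vr_I|\vu_I,\zeta).
\]
Given that exactly $j$ packets of $\vc_I$ arrive, the equivocation of $\vu_I$ is at least $H(\vu_I|\zeta)+F(j)-j$.
We combine \eqref{eq:one} and \eqref{eq:two} with weights $s/C$ and $1-s/C$ and find that this is at least
\[
n\Big[\tfrac sC\,dx+\big(1-\tfrac sC\big)d(R-\eta)-\nu-sd\Big]-o(n)\ge n(\kappa d-\nu)-o(n).
\]
By Fano's inequality, the conditional failure probability is bounded away from $0$.
The condition has probability $\exp(-ndD(s\|C)-o(n))$.
\end{proof}

\begin{lemma}\label{lem:converse}
In each of the cases (A), (B), (C), a profile with $\int_0^1f>\int_R^C\omega$ is unattainable.
\end{lemma}

\begin{proof}
We partition $[R,B]$ into intervals $A_1,\dots,A_k$ and choose $\omega_j>\omega(\inf A_j)$ such that
\begin{equation}\label{eq:riemann}
\sum_j\omega_j|A_j|<\int_0^1f .
\end{equation}
Let $\kappa_j,\eta_j$ be given by Lemma~\ref{lem:local}.
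By subdividing the intervals and keeping their constants, we can assume $|A_j|\le\eta_j/2$.
None of these choices depends on $\beta$ or $T$.

Suppose that $f$ is met at $(\beta,T)$, and let $h$ belong to the corresponding codes.
The set $\{s>0:h'(s)\in A_j\}$ is an interval.
Let $\mu_j$ be the restriction of $\mu$ to its interior. The mass of $\mu_j$ is at most $|A_j|$.
We call a real number $w\in[\lambda^{-2},T]$ \emph{$j$-regular} if $h'\in A_j$ on all of $[\lambda^2w,(\beta+2)w]$.
In the variable $\xi:=\ln w/\ln T\in[0,1]$, the numbers that are regular for no $j$ have measure at most $k\ln((\beta+2)/\lambda^2)/\ln T=\ol$.

Let $w$ be $j$-regular and $\bar w:=\lfloor w\rfloor$.
Let $d$ be the largest integer with $\omega_j\kappa_jd<\lambda\bar w f(\ln\bar w/\ln T)$.
Since $\lambda w\ge1/\lambda$, we have
\[
\kappa_jd=(1+\ol)\,\lambda wf(\xi)/\omega_j .
\]
For small $\lambda$, this implies $1\le d\le w$, so $\sigma:=h'((\beta+1)\bar w+d)$ lies in $A_j$.
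It also implies $h(d)\le B\lambda^2w+d\sup A_j\le d(\sigma+\eta_j)$.
The conclusion of Lemma~\ref{lem:local} for $\bar w$ contradicts \eqref{eq:profile}.
Therefore, its last hypothesis fails, and $\nu(w)\ge\nu(\bar w)\ge\kappa_jd$.

In the formula for $\nu(w)$ in Lemma~\ref{lem:kernel}, the range $s\le\lambda^2w$ contributes at most $B\lambda^2w$, and the range $s\ge(\beta+1)w$ contributes nothing. Hence
\[
\omega_j\int K(s,w)\,\mu_j(ds)\ge(1-\ol)\,\lambda wf(\xi).
\]
We integrate this with respect to $dw/w^2$ over the $j$-regular numbers and sum over $j$.
By Lemma~\ref{lem:kernel} and $\lambda\,dw/w=g(\beta)\,d\xi$, we get
$\sum_j\omega_j|A_j|\ge\int_0^1f-\ol$.
For small $\lambda$, this contradicts \eqref{eq:riemann}.
\end{proof}

\subsection{Full Recovery}

We first choose a function $h$ for which the bounds above are tight, and then build a code from it.

\begin{lemma}\label{lem:design}
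Let $\omega$ be bounded, continuous, and positive on $[R,C)$, and let $\int_0^1f<\int_R^C\omega$.
There are $\varepsilon>0$, $r_0<C$, and a non-increasing Lipschitz function $r:\mathbb{R}\to[R,r_0]$ such that
\[
h(\ell):=\int_0^\ell r\big(\tfrac{\ln s}{\ln T}\big)\,ds
\]
satisfies, for $1\le w\le T$ and $\xi=\ln w/\ln T$,
\[
\frac{h(w)}{w}=r(\xi)+\ol,\qquad
\omega(r(\xi))\,\nu(w)=(1+\varepsilon+\ol)\,\lambda wf(\xi).
\]
\end{lemma}

\begin{proof}
We extend $f$ continuously by constants and choose $\varepsilon,r_0$ with $(1+\varepsilon)\int_{-\varepsilon}^{1+\varepsilon}f<\int_R^{r_0}\omega$.
On $[-\varepsilon,1+\varepsilon]$, we define $r$ by $\int_{r(\xi)}^{r_0}\omega=(1+\varepsilon)\int_{-\varepsilon}^{\xi}f$, and we extend it by constants as well.
On this interval, $|r'|=(1+\varepsilon)f/\omega(r)$ is continuous.
The first claim follows from the Lipschitz property and $\int_0^w\ln(w/s)\,ds=w$.

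For the second, we use Lemma~\ref{lem:kernel} with $\mu(ds)=|r'(\ln s/\ln T)|\,ds/(s\ln T)$.
The measure $K(s,w)\,ds/s$ has mass $wg(\beta)$, of which at most $\lambda w$ lies outside $[\lambda w,(\beta+1)w]$.
Inside this range, $\ln s/\ln T=\xi+\ol$.
Hence $\nu(w)=(1+\ol)\lambda w|r'(\xi)|$.
\end{proof}

In the rest of this section, $h$ is the function of Lemma~\ref{lem:design}.
Let $\Omega:=\{t-\beta w,\dots,t+w\}$ be the window, $N:=|\Omega|$, and $N^\ast:=(\beta+1)T+1$.
For $t\in S\subseteq\Omega$, the \emph{gaps} of $S$ are the maximal intervals of $\Omega\setminus S$. Their lengths $\ell_1,\ell_2,\dots$ satisfy
\begin{equation}\label{eq:gaps}
h(N)-\sum_jh(\ell_j)\le|S|\,\frac{h(w)}{w}-\nu(w).
\end{equation}
Indeed, $h(\ell)/\ell$ is non-increasing.
If $S$ has $s^-$ elements to the left of $t$ and $s^+$ to the right, the gaps on the two sides thus contribute at least $h(\beta w)-s^-h(w)/w$ and $h(w)-s^+h(w)/w$.
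Moreover, $h(N)\le h(N-1)+h(w)/w$.

We define a random \emph{layered code} over $\F_q$.
The first $\lfloor nR/\ln q\rfloor$ entries of a word $\vx_u\in\F_q^n$ are $\vi_u$.
Each further entry has a \emph{memory} in $\{0,\dots,N^\ast\}$.
For $1\le s\le N^\ast$, the memory of entry $b$ is at least $s$ if and only if $b\le n(h(s)-h(s-1))/\ln q$.
So the memories are non-increasing in $b$.
An entry $b$ with memory $s$ is an independent, uniformly random linear form in
\[
\vx_{u-s},\ \dots,\ \vx_{u-1}\quad\text{and the entries }1,\dots,b-1\text{ of }\vx_u,
\]
where $\vx_u=\bm0$ for $u\le0$.
We call this equation the \emph{check} $(u,b)$ with \emph{span} $\{u-s,\dots,u\}$.
We send $\vc_u=\vx_u+\vv_u$, where the offsets $\vv_u$ are independent, uniform, and part of the code.
This is a coset of a systematic time-varying convolutional code.
If only the memories $0$ and $1$ occurred, its parity-check matrix would have unit memory.

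Let $\CO$ be the space of words on $\Omega$ that satisfy all checks with span inside $\Omega$.
Let $m(S)$ be the number of these checks whose span meets $S$.
An interval of $\ell\le N^\ast$ blocks contains the spans of $n\ell-nh(\ell)/\ln q+o(n)$ checks, and a span misses $S$ exactly if it lies in a gap.
By \eqref{eq:gaps},
\begin{equation}\label{eq:count}
\big(n|S|-m(S)\big)\ln q\le n\Big(|S|\,\frac{h(w)}{w}-\nu(w)\Big)+o(n).
\end{equation}

\begin{lemma}\label{lem:indep}
Let $\vz_1,\dots,\vz_j$ be words on $\Omega$.
Let $S$ be the set of all $u$ for which block $u$ of $\vz_j$ is not a linear combination of the blocks $u$ of $\vz_1,\dots,\vz_{j-1}$. Then
\[
\Prob(\vz_1,\dots,\vz_j\in\CO)\le q^{-m(S)}\,\Prob(\vz_1,\dots,\vz_{j-1}\in\CO).
\]
\end{lemma}

\begin{proof}
We can assume that all $j$ words lie in some realization of $\CO$.
Let $(u,b)$ be one of the checks counted by $m(S)$.
Suppose that some $\vz=\vz_j-\sum_{i<j}\gamma_i\vz_i$ vanishes on all arguments of its linear form.
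The spans of the checks $(u,b),(u,b+1),\dots,(u,n)$ are nested, and $\vz$ satisfies these checks.
One after the other, they force the entries $b,\dots,n$ of block $u$ of $\vz$ to be zero.
Then $\vz$ vanishes on the whole span of $(u,b)$, which is impossible since this span meets $S$.

So the value of the random form at $\vz_j$ is uniform and independent of its values at the other words.
The claim follows since different checks are independent.
\end{proof}

\begin{theorem}\label{thm:full}
Consider full recovery on a DMC with $R_\infty<R<C$, and let $A(R):=\int_R^C\rs(x)\,dx$.
\begin{enumerate}
\item If $\int_0^1f>A(R)$, then $f$ is unattainable.
\item If the channel is symmetric and $\int_0^1f<A(R)$, then $f$ is attainable by layered codes. For $R\ge R_0$, list size $\Lambda=1$ suffices.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is case (A) of Lemma~\ref{lem:converse}.
For the second, we use Lemma~\ref{lem:design} with $\omega=\rs$.
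We fix $w$ and put $\rho:=\rs(h(w)/w)$. For small $\lambda$, we have
\begin{equation}\label{eq:slack}
\rho\,\nu(w)>\lambda wf(\xi).
\end{equation}
Due to the offsets, $\vc_\Omega$ is uniform, and $(\vc_\Omega,\vr_\Omega)$ is independent of the checks.
For a word $\vc'$ on $\Omega$, let $G_S(\vc')$ be the number of words on $S$ whose likelihood for $\vr_S$ is at least that of $\vc'_S$.
As in \cite{Gal,Ari}, we bound $G_S(\vc)$ by $\sum_{\vc'_S}(W(\vr_S|\vc'_S)/W(\vr_S|\vc_S))^{1/(1+\rho)}$.
This gives $\mathrm{E}[G_S(\vc)^\rho]\le q^{\rho n|S|}e^{-n|S|E_0(\rho)}$.
By \eqref{eq:root} and \eqref{eq:count}, the terms in $|S|$ cancel, and
\begin{equation}\label{eq:moment}
\mathrm{E}\Big[\big(q^{-m(S)}G_S(\vc)\big)^\rho\Big]\le e^{-n\rho\nu(w)+o(n)}
\qquad\text{for all } S\ni t .
\end{equation}
The number of sets $S$ does not depend on $n$.

\emph{Let $R\ge R_0$}, so that $\rho\le1$.
The decoder finds a most likely word in $\CO+\vv_\Omega$ and reads off $\vi_t$ and $\vc_t$.
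If it fails, there is a $\vz\in\CO$ whose non-zero blocks form a set $S\ni t$, and $\vc+\vz$ is at least as likely as $\vc$.
For given $S$, $\vc$, and $\vr$, Lemma~\ref{lem:indep} with $j=1$ bounds the probability of this event by
$\min\{1,q^{-m(S)}G_S(\vc)\}\le(q^{-m(S)}G_S(\vc))^\rho$.
By \eqref{eq:moment}, the failure probability is at most $e^{-n\rho\nu(w)+o(n)}$.

\emph{Let $R$ be arbitrary.}
We adapt the linear independence argument of \cite{ZP}.
We fix $\delta>0$ and an integer $J$, and call $\vc'$ \emph{plausible} if $G_S(\vc')\le q^{m(S)}e^{-\delta n}$ for all $S\ni t$.
The decoder lists the $t$-th blocks of the plausible words in $\CO+\vv_\Omega$, and gives up if there are more than $\Lambda:=q^{J-1}$.
By \eqref{eq:moment} and Markov's inequality, $\vc$ is plausible except with probability $e^{-n\rho(\nu(w)-\delta)+o(n)}$.

If the decoder gives up, there are $\vz_1,\dots,\vz_J\in\CO$ with linearly independent $t$-th blocks such that all $\vc+\vz_j$ are plausible.
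We count such tuples for given $\vc$ and $\vr$.
Suppose that $\vz_1,\dots,\vz_{j-1}$ are chosen. There are at most $2^N$ possibilities for the set $S\ni t$ of Lemma~\ref{lem:indep}.
There are at most $q^{JN}$ possibilities for $\vz_j$ outside $S$.
On $S$, there are at most $q^{m(S)}e^{-\delta n}$, since for every $G$, at most $G$ words on $S$ satisfy $G_S\le G$.
By Lemma~\ref{lem:indep}, the expected number of tuples is at most $(2^Nq^{JN}e^{-\delta n})^J$.
By \eqref{eq:slack}, we can choose $\delta$ small and then $J$ large such that both failure exponents exceed $\lambda wf(\xi)$ for all $w\le T$.

\emph{It remains to fix one code.}
The events bounded above depend only on the checks, the sent blocks, and the received blocks in $\Omega$, and these are i.i.d.\ over time.
By the ergodic theorem, the frequency of these events among $t\le L$ converges almost surely to their probability, for all $w\le T$.
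By Fubini's theorem and bounded convergence, almost every layered code with large $n$ satisfies \eqref{eq:profile}.
\end{proof}

\subsection{Information Recovery}

For information recovery, a decoder can ignore the parities whose memory exceeds its window.
In the packet erasure channel, we exploit this by giving each memory a fixed share of every packet, in the spirit of priority encoding \cite{PET}.

\begin{theorem}\label{thm:info}
Consider information recovery with $R_\infty<R<C$.
\begin{enumerate}
\item On any DMC, $f$ is unattainable if $\int_0^1f>(C-R)\rs(R)$.
\item On the packet erasure channel with freely chosen packet length, let $\tilde A(R):=\int_R^C\frac Cx\,\rs(x)\,dx$.
Then $f$ is unattainable if $\int_0^1f>\tilde A(R)$, and attainable with $\Lambda=1$ if $\int_0^1f<\tilde A(R)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (C), the substitution $x\mapsto R/y(x)$ shows $\int_R^C\omega=\tilde A(R)$.
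So both converses follow from Lemma~\ref{lem:converse}.

For attainability, we apply Lemma~\ref{lem:design} to the weight of case (C).
Let $\pi(s):=(h(s)-h(s-1)-R)/C\in[0,1)$ for $1\le s\le N^\ast$.
A block consists of $n$ packets of $n$ bits, and $\vi_u$ has $\lfloor n^2R\rfloor$ bits.
In every packet, $\lfloor n\pi(s)\rfloor$ bits have memory at least $s$, and none has memory above $N^\ast$.
A bit of block $u$ with memory $s$ is an independent, uniformly random linear form in $\vi_{u-s},\dots,\vi_u$.
The decoder solves the equations given by the received bits with span inside $\Omega$.
If $\vi_t$ is not determined, the homogeneous system has a solution whose non-zero blocks form a set $S\ni t$.

We fix $S$. Let $m_u$ be the limit, for $n\to\infty$, of the fraction of bits in a packet of block $u$ whose span lies in $\Omega$ and meets $S$.
Let $\varphi_u$ be the fraction of received packets in block $u$.
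If $\sum_u\varphi_um_u\ge R|S|+\delta$ for a fixed $\delta>0$, the expected number of such solutions is at most $2^{-\delta n^2+o(n^2)}$.
By the Chernoff bound, the opposite inequality has probability at most $e^{-n(\Xi-\theta\delta)}$ for any $\theta>0$, where
\[
\Xi:=\sum_{u\in\Omega}E_0(\theta m_u)-\theta R|S| .
\]
We take $\theta:=\omega(r(\xi))/(1+\varepsilon/2)$ and write $\nu=\nu(w)$ and $y=y(r(\xi))$.
By Lemma~\ref{lem:design}, it suffices to prove $\Xi\ge(1-\ol)\theta\nu$ uniformly in $S$.
One code can then be fixed as in the proof of Theorem~\ref{thm:full}.

In an interval of $\ell$ blocks, the fractions of bits with span inside the interval add up to $\ell-(h(\ell)-R\ell)/C$.
With \eqref{eq:gaps}, we obtain
\[
m:=\sum_um_u\ge|S|\,(y-\ol)+\frac\nu C,
\qquad m_u\le1-\pi(N)=y+\ol .
\]
Since $\theta y<\rs(R/y)$, we have $E_0(\theta y)/(\theta y)>R/y$, with a margin that is uniform in $\xi\in[0,1]$.
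As $E_0$ is concave, there is a constant $\delta_0>0$ such that, for $b:=R/y+\delta_0<C$ and small $\lambda$,
\begin{equation}\label{eq:linear}
E_0(\theta m_u)\ge\theta(b+\delta_0)m_u,\qquad R|S|\le b\,(m-\nu/C).
\end{equation}
Hence $\Xi\ge\theta\delta_0m$, which settles the case $m\ge\nu/\delta_0$.

Otherwise, $m=O(\lambda w)$, so only $O(\sqrt\lambda\,w)$ blocks have $m_u>\sqrt\lambda$.
Let $m'$ be the sum of $m_u$ over the remaining blocks.
For $1\le j\le w$, the spans that contain $t$ show that
\[
m_{t+j}\ge p_j:=\pi(j)-\pi(\beta w+j),\qquad\text{where}\quad\sum_{j=1}^wp_j=\frac\nu C .
\]
Since $r$ is Lipschitz, $p_j=O(1/\ln T)\int_{j-1}^j\ln((\beta+1)w/s)\,ds$.
Therefore, any $O(\sqrt\lambda\,w)$ of the $p_j$ add up to at most
\[
O\Big(\sqrt\lambda\,w\cdot\frac{\ln(\beta+1)+\ln(1/\lambda)}{\ln T}\Big)=\ol\,\lambda w .
\]
This shows $m'\ge(1-\ol)\nu/C$.
For $m_u\le\sqrt\lambda$, we have $E_0(\theta m_u)\ge\theta(C-\ol)m_u$, because $E_0'(0)=C$.
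Using \eqref{eq:linear} for the other blocks, we conclude
\[
\Xi/\theta\ge bm+(C-b-\ol)\,m'-b\,(m-\nu/C)\ge(1-\ol)\,\nu. \qedhere
\]
\end{proof}

\section{Applications}

\subsection{Code Design}

Constant profiles in Theorem~\ref{thm:full} give \eqref{eq:main}.
Lemma~\ref{lem:design} also says how to spend the redundancy for a target exponent $\alpha$.
One starts from a block code of rate close to $C$ and adds checks in order of increasing memory.
If the current rate is $x$, the memories in $[s,s+ds]$ receive the redundancy
\[
\frac{\alpha}{g(\beta)\,\rs(x)}\cdot\frac{ds}{s}.
\]
The rate reaches $R$ when $\ln s$ is about $g(\beta)A(R)/\alpha$. To first order in $\ln T$, no code serves a larger range of delays.

\subsection{Layered Codes vs.\ (P)UM and Block Codes}

Consider a binary symmetric or binary erasure channel and centered windows, $\beta=1$.
In a (P)UM code, $\vi_t$ affects only two code blocks.
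So the failure probability is at least $e^{-O(n)}$ for every window and every list size independent of $n$, and the exponent $\alpha$ is $O(1/T)$.
Layered codes achieve $\alpha^\ast\sim2A(R)/\log_2T$.

Close to capacity, $E_0(\rho)=C\rho-V\rho^2/2+O(\rho^3)$ with $V>0$.
This gives $A(R)\sim(C-R)^2/V\sim2\Esp(R)$ for $R\to C$.
A window contains about $2nw$ symbols, so the best exponent per symbol is then about $2\Esp(R)/\log_2T$.
Compared to an optimal block code designed for one window length, serving all lengths thus costs a factor of $\frac12\log_2T$ in the exponent.
In the same limit, $(C-R)\rs(R)\sim2A(R)$.
By Theorem~\ref{thm:info}, asking only for the information gains at most a factor of $2$ there.

\subsection{Look-Back in the Streaming Scenario}

For large $\beta$, we have $g(\beta)\sim\ln\beta$.
So \eqref{eq:main} says that a small fixed exponent $\alpha$ at all delays up to $T$ needs a look-back ratio of about $T^{\alpha/A(R)}$.
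For unbounded delays, no finite look-back is enough.

\begin{theorem}\label{thm:anytime}
On any DMC, every fixed code of rate $R$ with $R_\infty<R<C$ satisfies
\[
\inf_{a\ge1}P(a,w)\ge e^{-o(w)}\qquad(w\to\infty),
\]
even for information recovery with a fixed list size.
\end{theorem}

\begin{proof}
We define $h$ as in Section~\ref{sec:converse}, but without the limit in $n$.
Then \eqref{eq:two} holds with an error that vanishes for $L\to\infty$.
Let $h_\infty:=\lim_\ell h(\ell)/\ell=\inf h'$, let $\varepsilon>0$, and put $d:=\lceil\varepsilon w\rceil$.
For every $a$, we have $\Delta\ge(d+w)h_\infty-h(w)$. Hence
\[
h(d)-\Delta\le\big(h(d)-dh_\infty\big)+\big(h(w)-wh_\infty\big)=o(w),
\]
and $H(\vi_I|\zeta)\ge d\ln M-o(w)$ uniformly in $a$.

For $\Lambda=1$, Lemma~\ref{lem:sp} with $m=nd$ and any $s\in(R_\infty,R)$ gives
\[
d\,P(a,w)\ge\exp\big(-nd\,\Esp(s)-o(w)\big).
\]
Since $\varepsilon$ is arbitrary, the claim follows.
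For $\Lambda>1$, the joint list has size $\Lambda^d=e^{m(\ln\Lambda)/n}$.
The proof of Lemma~\ref{lem:sp} then gives the same bound for $R_\infty<s<R-(\ln\Lambda)/n$.
So the statement on lists is to be read with the restriction $\ln\Lambda<n(R-R_\infty)$; some restriction is necessary, since a list of size $M$ never fails.
\end{proof}

With the entire past, an exponential decay in $w$ is possible at all rates below capacity \cite{SM}.
By Theorem~\ref{thm:anytime}, the look-back of such a decoder cannot be bounded by any function of the delay.

\section{Conclusion}

We have determined which exponent profiles one code can offer to window decoders over a large range of delays.
Up to the boundary case of equality, the answer is exact for full recovery in symmetric channels and for information recovery in the packet erasure channel.
The exact constant remains open for asymmetric channels, for information recovery in other channels, and for $\Lambda=1$ below the cutoff rate.
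Our codes are random, and apart from the erasure case, their decoders take exponential time.
It would be interesting to approach the sum rule with algebraic component codes, as in the (P)UM decoder.

\end{document}
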